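# Integrality Gaps for 2-to-1 Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct 2-to-1 games with at most $n$ constraints whose semidefinite relaxation with triangle inequalities has value 1, although no assignment satisfies more than a $2^{-\Omega((\log n)^{1/4})}$ fraction of the constraints. Earlier constructions, to our knowledge, give gaps that are at most polylogarithmic in $n$. An algorithm of Trevisan (FOCS'05) satisfies a $2^{-O(\sqrt{\log n})}$ fraction whenever our relaxation has value 1. The gap of the relaxation on such instances is therefore $2^{(\log n)^{\Theta(1)}}$. We do not determine the exponent, which lies between $1/4$ and $1/2$.

We also give gaps for $d$-to-1 games, and for unique games whose relaxation has value at least $1/2$.

## 1. Introduction

A *game* consists of a set of variables, a finite set of labels for each variable, and a list of constraints, each involving two variables. Its *value* is the largest fraction of the constraints that one assignment of labels can satisfy. The game is *$d$-to-$d$* if, in every constraint, each label of either variable is compatible with at most $d$ labels of the other.

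In a *$d$-to-1* game the variables are split into left and right ones. Each constraint requires a right label to be the image of a left label under a map that is at most $d$-to-1. A *unique game* is one whose constraints are bijections. Throughout, $n$ bounds the number of constraints and logarithms are in base 2.

The following small example is due to Mermin and Peres [Mer90, Per90]. The right variables are the nine cells of a $3\times3$ array, each labeled by a bit. The left variables are the rows, labeled by triples of even parity, and the columns, labeled by triples of odd parity. Each row or column must agree with each of its cells, which gives eighteen 2-to-1 constraints. The sum of all nine bits cannot be both even and odd, and the value is $17/18$. Our games are large versions of this one.

Khot [Kho02] conjectured that, for every constant $\delta>0$, it is NP-hard to tell satisfiable 2-to-1 games from those of value at most $\delta$. This was proved with imperfect completeness in [DKK+18, KMS18], then for 4-to-1 games by Fei, Minzer and Wang [FMW26], and in full in [Ope26].

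Much less is known about how fast $\delta$ may decrease with $n$. Trevisan [Tre05] showed that in a satisfiable $d$-to-$d$ game one can efficiently satisfy a $2^{-O(\sqrt{\log n\log d})}$ fraction of the constraints. We know of no better guarantee in terms of $n$ for general 2-to-1 games. The algorithm only propagates lists of labels, so it is natural to ask whether semidefinite programming (SDP) can do much better, for instance reach $1/\mathrm{polylog}\,n$. In terms of the alphabet size $k$, SDP rounding does improve on a random assignment [CMM06].

The known integrality gaps leave this question open.

- Guruswami et al. [GKO+10] gave the first 2-to-1 games with SDP value 1 and value tending to zero. Their bound on the value is $O(1/\sqrt{\log k})$.
- The reduction of [DKK+18, KMS18], applied to the linear systems of [Gri01, Sch08], gives gaps for much stronger relaxations. However, to reach value $\delta$ it uses tuples of at least $1/\delta$ equations as questions, so it does not go below $1/\mathrm{polylog}\,n$.

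### 1.1. Our Results

We use the following relaxation, which has a vector $\mathbf u_a$ for every variable $u$ and label $a$.

$$
\begin{array}{l}
\text{maximize the average, over constraints }(u,v),\text{ of }\ \sum_{(a,b)\text{ compatible}}\mathbf u_a\cdot\mathbf v_b\\[4pt]
\text{subject to: for every set }T\text{ of at most three variables there is a distribution }\mu_T\\
\text{on assignments to }T\text{ with }\ \mathbf u_a\cdot\mathbf v_b=\mu_T(u=a,\ v=b)\ \text{ for all }u,v\in T\text{ and all }a,b.
\end{array}\tag{1}
$$

This is an SDP of polynomial size. Its constraints imply that the vectors of one variable are orthogonal, that $\sum_a\|\mathbf u_a\|^2=1$, and that inner products are nonnegative. They also imply both families of triangle inequalities used in [Tre05].

**Theorem 1** *There is a constant $c>0$ such that for every sufficiently large $n$ there is a 2-to-1 game with at most $n$ constraints for which (1) has value 1, while the game has value at most $2^{-c(\log n)^{1/4}}$.*

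In terms of the alphabet size, these games have value $2^{-\Omega(\sqrt{\log k})}$. For large $d$, the exponent $1/4$ improves to $1/3$.

**Theorem 2** *There is a constant $c>0$ such that, whenever $2\le d\le n^c$, there is a $d$-to-1 game with at most $n$ constraints for which (1) has value 1, while the game has value at most $d^{-c\kappa}$, where*
$$\kappa=\min\left\{(\log n)^{1/4},\ \left(\frac{\log n}{\log d}\right)^{1/3}\right\}.$$

For comparison, Trevisan's guarantee can be written as $d^{-O((\log n/\log d)^{1/2})}$. We check in Section 5.2 that it holds whenever (1) has value 1, even if the game is not satisfiable.

The same analysis gives a gap for unique games.

**Theorem 3** *There is a constant $c>0$ such that for every sufficiently large $n$ there is a unique game with at most $n$ constraints for which (1) has value at least $1/2$, while the game has value at most $2^{-c(\log n)^{1/4}}$.*

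### 1.2. Overview of the Construction

**The Game.** In the Grassmann test of [DKK+18], variables are subspaces of a binary vector space, labels are linear functions, and constraints check consistency under restriction. That game is satisfiable. It becomes unsatisfiable only after composition with an outer system of equations, and this step makes the instance exponentially large in $1/\delta$.

We use no outer system. We keep only the subspaces that are isotropic for a symplectic form, and we replace linear functions by $\mathbb Z_4$-valued quadratic forms. These objects are classical [CCKS97]. They describe the joint eigenvalues of commuting Pauli matrices, which are also the source of the example above. With subspaces of dimension $\ell$, the game has only $2^{O(\ell^2)}$ constraints.

**The Vector Solution.** Any two labels of a subspace differ by a linear function, and three subspaces are too few to expose a contradiction. The vector of a label is its normalized table of phases, as in the solutions for linear systems of [Gri01, Sch08].

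**The Value.** We first study a "nice" sub-instance whose labels form an abelian group. There, an assignment picks one element from each coset of a subgroup, and we must show that every such set expands. This is the scheme of Khot and Vishnoi [KV05], applied to a variant of the degree-two short code [BGH+15, BKS19].

Our graph has small sets that do not expand. However, an inequality of Ellis, Kindler and Lifshitz [EKL23], which sharpens the expansion theorem of [KMS18], shows that such a set must be dense in a coset of a subgroup of a special form. We show that an assignment never is. We then reduce the whole game to the nice sub-instance by symmetry.

### 1.3. Implications and Limitations

By Theorem 1, no rounding of (1) can turn perfect vector solutions of 2-to-1 games into assignments of value $1/\mathrm{polylog}\,n$, or even $2^{-(\log n)^{o(1)}}$. For this relaxation, Trevisan's bound is optimal up to the power of $\log n$ in the exponent.

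We fall short of showing that this power is $1/2$. The loss comes from the factor $2^{C\rho^2}$ in Lemma 5. We prove that the game with subspaces of dimension $\ell$ has value $2^{-\Omega(\sqrt\ell)}$. A bound of $2^{-\Omega(\ell)}$, which we conjecture, would close the gap.

Our results concern (1) and weaker relaxations. We claim nothing about higher levels of SDP hierarchies or about NP-hardness. In fact, our constraints are affine, so Gaussian elimination recognizes these particular games as unsatisfiable.

## 2. Quadratic Forms and Matrices

Let $B$ be a symmetric bilinear form on a vector space $U$ over $\mathbb F_2$. A *refinement* of $B$ is a function $\sigma:U\to\mathbb Z_4$ such that
$$\sigma(x+y)=\sigma(x)+\sigma(y)+2B(x,y)\qquad\text{for all }x,y\in U .$$
Here multiplication by 2 denotes the embedding of $\mathbb F_2$ in $\mathbb Z_4$. The next fact is standard.

**Lemma 4** *Every symmetric bilinear form has a refinement $\sigma$. Its refinements are exactly the functions $\sigma+2\lambda$ with $\lambda:U\to\mathbb F_2$ linear. Hence there are $|U|$ of them, and a refinement on a subspace $H$ has exactly $|U|/|H|$ extensions to $U$.*

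PROOF: Choose a basis and regard the matrix of $B$ as a symmetric integer matrix. For an integer vector $x$, the residue of $x^TBx$ modulo 4 depends only on $x$ modulo 2, and it defines a refinement.

The difference of two refinements is a homomorphism $U\to\mathbb Z_4$. Since $x+x=0$ in $U$, it has the form $2\lambda$. Conversely, adding $2\lambda$ to a refinement gives a refinement. The counts follow. $\square$

A function $f$ on the space $\mathbb F_2^{\ell\times\ell}$ of matrices has a Fourier expansion in the characters $M\mapsto(-1)^{\sum_{ij}B_{ij}M_{ij}}$. We write $f^{=\rho}$ for the part in which $B$ has rank $\rho$. Norms of functions are $L^2$ norms under the uniform probability measure.

For subspaces $V_1,V_2\subseteq\mathbb F_2^\ell$, let $V_1\otimes V_2$ be the span of the matrices $ab^T$ with $a\in V_1$ and $b\in V_2$. A coset of $V_1\otimes V_2$ is a *restriction of order* $\operatorname{codim}V_1+\operatorname{codim}V_2$.

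We use the following level inequality, which underlies the small-set expansion theorem of [EKL23]. See [EvKL24] for a stronger form.

**Lemma 5 (Ellis, Kindler and Lifshitz)** *There is an absolute constant $C$ with the following property. If $f:\mathbb F_2^{\ell\times\ell}\to\{0,1\}$ has average at most $\varepsilon\le1$ on every restriction of order at most $\rho$, then*
$$\|f^{=\rho}\|^2\le 2^{C\rho^2}\,\varepsilon^{1/4}\,\|f\|^2 .$$

Fix an integer $K\ge4C+9$. In the rest of the paper, $r$ and $t$ are integers and
$$r\ge32,\qquad 1\le t\le r,\qquad \ell=Kr^2. \tag{2}$$

## 3. The Game and Its Vector Solution

### 3.1. The Game

Let $W=\mathbb F_2^{2\ell}\times\mathbb F_2^{2\ell}$. For $w=(x,y)$ and $w'=(x',y')$ define
$$\beta(w,w')=y\cdot x',\qquad \omega(w,w')=\beta(w,w')+\beta(w',w).$$
The form $\omega$ is alternating and nondegenerate. A subspace $L$ is *isotropic* if $\omega$ vanishes on it, that is, if $\beta$ is symmetric on it. A *label* of an isotropic subspace $L$ is a refinement of $\beta$ on $L$.

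The game $G(\ell,t)$ is defined as follows.

- The left variables are the isotropic subspaces of dimension $\ell$.
- The right variables are the isotropic subspaces of dimension $\ell-t$.
- For each left variable $L$ and right variable $H\subset L$, there is a constraint requiring the label of $H$ to be the restriction of the label of $L$.

By Lemma 4, every constraint is exactly $2^t$-to-1, and no variable has more than $2^\ell$ labels. A constraint is specified by a basis of $L$ that begins with a basis of $H$, so there are at most $2^{4\ell^2}$ constraints.

We say that labels of two isotropic subspaces *agree* if they are equal on the intersection of the subspaces.

### 3.2. The Vector Solution

**Lemma 6** *The relaxation (1) of $G(\ell,t)$ has value 1.*

PROOF: Let $\{e_w\}$ be the standard basis of $\mathbb C^W$. We view $\mathbb C^W$ as a real Euclidean space, using the real part of the Hermitian inner product. For a variable $L$, left or right, and a label $\sigma$, set
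$$\mathbf L_\sigma=\frac1{|L|}\sum_{w\in L}i^{\sigma(w)}e_w .$$
If $\sigma$ and $\sigma'$ are labels of $L$ and $L'$, then $\sigma-\sigma'$ is twice a linear function on $L\cap L'$. Therefore
$$\mathbf L_\sigma\cdot\mathbf L'_{\sigma'}=
\begin{cases}\dfrac{|L\cap L'|}{|L|\,|L'|}&\text{if }\sigma\text{ and }\sigma'\text{ agree},\\[8pt] 0&\text{otherwise.}\end{cases}\tag{3}$$
By Lemma 4 there are $|L||L'|/|L\cap L'|$ agreeing pairs, so (3) is the uniform distribution on them.

Given variables $L_1,L_2,L_3$, let $\mu$ be uniform on the triples of labels that agree pairwise. To see that its pair marginals are given by (3), it suffices by symmetry to show that all agreeing pairs $(\sigma_1,\sigma_2)$ extend to the same positive number of triples.

Fix a label $\tau$ of $L_3$. For $j=1,2$, we have $\sigma_j-\tau=2\lambda_j$ on $L_j\cap L_3$ for some linear $\lambda_j$. The functions $\lambda_1$ and $\lambda_2$ are equal on $L_1\cap L_2\cap L_3$, so together they define a linear function on
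$$Z=(L_1\cap L_3)+(L_2\cap L_3).$$
The admissible third labels are the functions $\tau+2\lambda$, where $\lambda$ extends this function to $L_3$. There are $|L_3|/|Z|$ of them, whatever $\sigma_1$ and $\sigma_2$ are. So the vectors are feasible.

When $H\subset L$, the agreeing pairs are exactly those that satisfy the constraint. Every constraint thus contributes 1 to the objective. $\square$

## 4. The Value of the Game

### 4.1. Analysis of a "Nice" Sub-Instance

For a symmetric matrix $M\in\mathbb F_2^{\ell\times\ell}$, let
$$L_M=\{\big((x,0),(Mx,0)\big):x\in\mathbb F_2^\ell\}\subset W .$$
This is a left variable. Identifying $L_M$ with $\mathbb F_2^\ell$ through $x$, its labels are the refinements of the form $x^TMy$.

Let $\mathcal Q$ be the set of all labels of all the $L_M$. It is an abelian group under pointwise addition. The map sending a label to its matrix $M$ is a homomorphism, and we call its kernel $\Lambda$. An assignment to the variables $L_M$ is then a *transversal*: a set $S\subset\mathcal Q$ with exactly one element in each coset of $\Lambda$.

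For $a\in\mathbb F_2^\ell$, let $q_a(x)\in\{0,1\}\subset\mathbb Z_4$ be the parity $a\cdot x$. Then $q_a$ belongs to $\mathcal Q$ and has matrix $aa^T$. The map $a\mapsto2q_a$ is an isomorphism from $\mathbb F_2^\ell$ onto $\Lambda$.

**Lemma 7** *Let $S$ be a transversal. Choose $Q\in S$, vectors $a_1,\dots,a_t\in\mathbb F_2^\ell$ and signs $s_1,\dots,s_t\in\{\pm1\}$ uniformly and independently. Then*
$$\mathbf{Pr}\Big[Q+\sum_{j}s_jq_{a_j}\in S\Big]\le 2^{1-tr/2}.$$

PROOF: Define a homomorphism $\phi:\mathbb F_2^{\ell\times\ell}\to\mathcal Q$ by letting $\phi(N)$ be the function $x\mapsto2\,x^TNx$. Here $N$ need not be symmetric. Checking the four values of $(a\cdot x,\,b\cdot x)$ gives
$$\phi(ab^T)=q_a+q_b-q_{a+b},\qquad\text{and in particular}\qquad\phi(aa^T)=2q_a. \tag{4}$$

If $\chi$ is a character of $\mathcal Q$, then $\chi\circ\phi$ is a character of the space of matrices. Let $B_\chi$ be the matrix indexing it, so that $\chi(\phi(ab^T))=(-1)^{a^TB_\chi b}$. We call the rank of $B_\chi$ the *rank* of $\chi$.

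Let $f$ be the indicator function of $S$, and let $\gamma_\chi=\mathbf E_a\,\chi(q_a)$. The probability in the statement equals
$$\frac1{\|f\|^2}\sum_\chi|\hat f(\chi)|^2\,(\operatorname{Re}\gamma_\chi)^t. \tag{5}$$

*Characters of high rank.* By (4),
$$|\gamma_\chi|^2=\mathbf E_{a,b}\,\chi(q_{a+b}-q_a)=\mathbf E_b\Big[\chi(q_b)\,\mathbf E_a(-1)^{a^TB_\chi b}\Big]\le\mathbf{Pr}_b[B_\chi b=0]=2^{-\operatorname{rank}\chi}.$$
So the characters of rank greater than $r$ contribute at most $2^{-tr/2}$ to (5).

*Characters of low rank.* For $Q_0\in\mathcal Q$, define a Boolean function on matrices by $f_{Q_0}(N)=f(Q_0+\phi(N))$.

**Claim 8** *The function $f_{Q_0}$ has average at most $2^{r-\ell}$ on every restriction of order at most $r$.*

PROOF: If $N$ is uniform on a coset of $V_1\otimes V_2$, then $Q_0+\phi(N)$ is uniform on a coset of $\phi(V_1\otimes V_2)$. By (4), this subgroup contains
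$$\Lambda'=\{2q_a:a\in V_1\cap V_2\},$$
which is a subgroup of $\Lambda$ of size at least $2^{\ell-r}$. A transversal meets each coset of $\Lambda'$ at most once. $\square$

Let $f^{(\rho)}$ be the part of the Fourier expansion of $f$ on characters of rank $\rho$. By the definition of rank,
$$f_{Q_0}^{=\rho}(N)=f^{(\rho)}(Q_0+\phi(N)).$$
For $\rho\le r$, we apply Lemma 5 and Claim 8, and average over a uniform $Q_0$:
$$\|f^{(\rho)}\|^2=\mathbf E_{Q_0}\|f_{Q_0}^{=\rho}\|^2\le2^{Cr^2+(r-\ell)/4}\,\mathbf E_{Q_0}\|f_{Q_0}\|^2=2^{Cr^2+(r-\ell)/4}\,\|f\|^2 .$$
By the choice of $K$, the characters of rank at most $r$ contribute at most
$$(r+1)\,2^{Cr^2+(r-\ell)/4}\le2^{-r^2}\le2^{-tr/2}$$
to (5). Adding the two contributions proves the lemma. $\square$

### 4.2. The General Case: Proof of Theorem 1

Call two left variables $L,L'$ *adjacent* if $H=L\cap L'$ has dimension $\ell-t$ and $\omega$ induces a nondegenerate pairing between $L/H$ and $L'/H$.

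Let $\mathrm{Sp}$ be the group of linear maps of $W$ that preserve $\omega$. By Witt's theorem, every linear bijection between two subspaces of $W$ that preserves $\omega$ extends to an element of $\mathrm{Sp}$. In particular, $\mathrm{Sp}$ is transitive on the right variables, so they all have the same degree.

The group $\mathrm{Sp}$ is also transitive on ordered adjacent pairs. Indeed, choose a basis of $H$, and extend it by $u_1,\dots,u_t$ to a basis of $L$ and by $v_1,\dots,v_t$ to a basis of $L'$, in such a way that the matrix $(\omega(u_j,v_k))_{j,k}$ is the identity. Together these vectors form a basis of $L+L'$, and the matrix of $\omega$ in this basis is the same for every pair.

We first eliminate the right variables.

**Lemma 9** *If an assignment satisfies a $\delta$ fraction of the constraints of $G(\ell,t)$, then the labels of a uniformly random adjacent pair agree with probability at least $\delta^2-2\eta$, where $\eta=2^{2t^2-\ell}$.*

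PROOF: Fix a right variable $H$, and let $\delta_H$ be the fraction of its constraints that are satisfied. The space $U=H^\perp/H$, with orthogonality taken under $\omega$, has dimension $2m$ for $m=\ell+t$, and $\omega$ is nondegenerate on it. The left variables containing $H$ correspond to the isotropic $t$-dimensional subspaces of $U$.

Let $X\subset U^t$ be the set of ordered bases of these subspaces. Its density in $U^t$ is
$$\xi=\prod_{j=0}^{t-1}\frac{2^{2m-j}-2^j}{2^{2m}}\ge\prod_{j=0}^{t-1}2^{-j-1}\ge2^{-t^2}.$$

For a set $Y\subseteq X$ of density $y$ in $U^t$, let $p(Y)$ be the probability that independent uniform $u,v\in U^t$ both lie in $Y$ and have $(\omega(u_j,v_k))_{j,k}=I$. Expanding the last condition in characters gives
$$2^{t^2}p(Y)=\sum_{Z\in\mathbb F_2^{t\times t}}(-1)^{\operatorname{tr}Z}\ \mathbf E_{u,v}\Big[1_Y(u)\,1_Y(v)\,(-1)^{\sum_{j,k}Z_{jk}\,\omega(u_j,v_k)}\Big].$$
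The term $Z=0$ equals $y^2$. For $Z\ne0$, the exponent is a bilinear form in $(u,v)$ of rank at least $2m$. By Cauchy–Schwarz and Parseval (Lindsey's lemma), the expectation is then at most $2^{-m}y$ in absolute value. Hence
$$\big|2^{t^2}p(Y)-y^2\big|\le2^{t^2-m}\,\xi\le\eta\,\xi^2 .$$

Now let $Y$ consist of the bases of those left variables whose constraint with $H$ is satisfied, so that $y=\delta_H\xi$. Applying the estimate to both $Y$ and $X$, we get
$$\frac{p(Y)}{p(X)}\ge\frac{\delta_H^2-\eta}{1+\eta}\ge\delta_H^2-2\eta .$$

Choose $H$ uniformly, and then $(u,v)\in X^2$ uniformly subject to $(\omega(u_j,v_k))_{j,k}=I$. The two resulting left variables are adjacent, with intersection $H$. Their distribution is invariant under $\mathrm{Sp}$, so it is uniform on adjacent pairs. Their labels agree whenever $u,v\in Y$, which happens with probability at least $\mathbf E_H\,\delta_H^2-2\eta\ge\delta^2-2\eta$. $\square$

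**Theorem 10** *For parameters as in (2), the game $G(\ell,t)$ has value at most $2^{-tr/8}$.*

PROOF: Let $F$ be an assignment that satisfies a $\delta$ fraction of the constraints. We use it to build a transversal to which we can apply Lemma 7.

*Moving the assignment.* For $g\in\mathrm{Sp}$, the bilinear form $\beta(gw,gw')+\beta(w,w')$ is symmetric on all of $W$. Let $\theta_g$ be a refinement of it. For a left variable $L$, define
$$F^g(L)(w)=F(gL)(gw)-\theta_g(w),\qquad w\in L .$$
This is a label of $L$. Moreover, $F^g(L)$ and $F^g(L')$ agree exactly when $F(gL)$ and $F(gL')$ do.

*Adjacent pairs in the nice sub-instance.* Let $M$ be symmetric, let $a_1,\dots,a_t$ be linearly independent, and put $M'=M+\sum_ja_ja_j^T$. The intersection $L_M\cap L_{M'}$ corresponds to
$$A^\perp=\{x:a_j\cdot x=0\text{ for all }j\}.$$
The pairing $\omega$ between $L_M$ and $L_{M'}$ is $\sum_j(a_j\cdot x)(a_j\cdot x')$, which is nondegenerate modulo $A^\perp$. So $L_M$ and $L_{M'}$ are adjacent.

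Suppose that labels $Q$ of $L_M$ and $Q'$ of $L_{M'}$ agree. Then $Q'-Q-\sum_jq_{a_j}$ lies in $\Lambda$ and vanishes on $A^\perp$, so it equals $\sum_{j\in J}2q_{a_j}$ for some set $J$. Since $3q_a=-q_a$, it follows that
$$Q'=Q+\sum_js_jq_{a_j}\quad\text{for some signs }s_1,\dots,s_t. \tag{6}$$

*Averaging.* For a uniform $g\in\mathrm{Sp}$, the pair $(gL_M,gL_{M'})$ is a uniform adjacent pair. By Lemma 9, there is a $g$ for which $F^g(L_M)$ and $F^g(L_{M'})$ agree with probability at least $\delta^2-2\eta$, over a uniform symmetric $M$ and uniform linearly independent $a_1,\dots,a_t$.

Let $S$ be the transversal $\{F^g(L_M)\}_M$. In the experiment of Lemma 7, the vectors $a_j$ are linearly independent with probability at least $1/2$. When the two labels agree, the random signs satisfy (6) with probability at least $2^{-t}$. Therefore
$$2^{-t-1}(\delta^2-2\eta)\le2^{1-tr/2}.$$
Since $\eta\le2^{-r^2}$ and $r\ge32$, we conclude that $\delta^2\le2^{t+3-tr/2}\le2^{-tr/4}$. $\square$

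PROOF: [Of Theorem 1] Take $t=1$ and $r=\lfloor(\log n)^{1/4}/(2K)\rfloor$. The game $G(\ell,1)$ is 2-to-1 and has at most $2^{4K^2r^4}\le n$ constraints. Its relaxation has value 1 by Lemma 6, and its value is at most $2^{-r/8}$ by Theorem 10. $\square$

### 4.3. Unique Games: Proof of Theorem 3

Take $r$ as in the proof of Theorem 1. The variables are the subspaces $L_M$. For every symmetric $M$ and every $a\ne0$, we require the label of $L_{M+aa^T}$ to be the label of $L_M$ plus $q_a$. These constraints are bijections, and there are at most $2^{2\ell^2}\le n$ of them.

We use the vectors of Lemma 6. The labels $Q$ and $Q+q_a$ agree, and the two subspaces meet in dimension $\ell-1$. By (3), each constraint contributes $2^\ell\cdot2^{\ell-1}/2^{2\ell}=1/2$ to the objective.

An assignment that satisfies a $\delta$ fraction of the constraints is a transversal. For this transversal and $t=1$, the probability in Lemma 7 is at least $\delta/4$, because $a_1\ne0$ and $s_1=1$ hold together with probability at least $1/4$. Hence $\delta\le2^{3-r/2}$. $\square$

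## 5. $d$-to-1 Games

### 5.1. Proof of Theorem 2

We use the parallel repetition theorem of Dinur and Steurer [DS14]: if a projection game has value at most $\delta$, then its $s$-fold repetition has value at most
$$\left(\frac{2\sqrt\delta}{1+\delta}\right)^{s/2}\le(4\delta)^{s/4}.$$
Repetition also preserves value 1 in (1). One takes tensor products of the vectors and, coordinate by coordinate, products of the local distributions.

Set
$$r=\lfloor\kappa/(2K)\rfloor,\qquad D=\lfloor\log d\rfloor,\qquad t=\min\{D,r\},\qquad s=\lfloor D/t\rfloor .$$
If $c$ is small enough, the assumption $2\le d\le n^c$ ensures that $r\ge32$. Consider the $s$-fold repetition of $G(\ell,t)$. It is $2^{st}$-to-1, and $(\log d)/4\le st\le\log d$.

Either $s=1$ or $s\le(\log d)/r$. So the logarithm of the number of constraints is at most
$$4K^2r^4s\le4K^2\max\{r^4,\ r^3\log d\}\le\log n .$$
By Theorem 10, the value is at most
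$$\big(4\cdot2^{-tr/8}\big)^{s/4}\le2^{-str/64}\le d^{-r/256}.$$
Since $r\ge\kappa/(4K)$, the theorem follows. $\square$

### 5.2. An Upper Bound on the Gap

The following is the algorithm of [Tre05], with its lists read from the vectors.

**Proposition 11** *Let $2\le d\le n$. If (1) has value 1 for a $d$-to-$d$ game with at most $n$ constraints, then the game has value at least $2^{-O(\sqrt{\log n\log d})}$.*

PROOF: For any $\tau>1$, the decomposition of Leighton and Rao ([LR99]; see [Tre05, Lemma 4]) keeps at least a $1/\tau$ fraction of the constraints, in such a way that every connected component has radius at most $R=1+\log n/\log\tau$.

In one component, let $z$ be a center and choose a label $a$ with $\mathbf z_a\ne0$. Give each variable $u$ the list $\{b:\mathbf z_a\cdot\mathbf u_b>0\}$. All lists are nonempty, and the list of $z$ is $\{a\}$.

For a constraint $(u,v)$, the distribution $\mu_{\{z,u,v\}}$ satisfies the constraint with probability 1. Conditioning on $z=a$, we see that every label in either of the two lists is compatible with some label in the other. So the list size grows by a factor of at most $d$ along each edge, and all lists have at most $d^R$ elements.

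Choosing labels independently at random from the lists satisfies each remaining constraint with probability at least $d^{-2R}$. Taking $\tau=2^{\sqrt{\log n\log d}}$ gives the claim. $\square$
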